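\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hd}{\hat{\delta}}
\newcommand{\bd}{\bar{\delta}_i}
\newcommand{\td}{\tilde{\delta}_i}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of second order unbiasedness for the tilted estimator of mean squared prediction error\par}
\vspace{.3in}
{\sc Summary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Lahiri and Maiti (2006) obtained a nonnegative estimator of the mean squared prediction error of a small area predictor by tilting the estimated model parameter. Their main theorem states that its bias is $o(m^{-1})$, uniformly over the $m$ areas. This article gives a short, elementary proof. The tilt is treated as a Newton step from the initial estimator, and the errors for all areas are measured by one scalar random variable. The result is an inequality that holds for every sample, and the theorem follows on taking expectations. The original proof uses three uniformity requirements that its theorem leaves unstated. They are made explicit here, and examples show that the conclusion can fail if any one of them is dropped.
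\vspace*{2ex}

\noindent
{\it Some key words:} Bias correction; Mean squared prediction error; Newton step; Small area; Uniform integrability.

\section{\sc Introduction}

An estimator of the mean squared prediction error (MSPE) in a model with $m$ small areas is usually asked to be nonnegative and to have bias $o(m^{-1})$. These demands conflict, because the natural way to meet the second is to subtract an estimate of the bias. Prasad and Rao (1990) derived such a correction analytically for normal models. Jiang, Lahiri and Wan (2002) obtained one for general models by the jackknife, but their estimate can be negative.

Lahiri and Maiti (2006), called LM below, met both demands by correcting the argument of the MSPE function instead of its value. Lahiri, Maiti, Katzoff and Parsons (2007) developed a Monte Carlo version under stronger smoothness and moment conditions, and Bandyopadhyay and Lahiri (2010) applied tilting to time series. Other responses to the same conflict include the modified bootstrap correction of Hall and Maiti (2006) and the estimation of the log-MSPE by Jiang, Lahiri and Nguyen (2016).

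The subject of this article is the proof of LM's main result, their Theorem 3. LM expand the tilt, which is a ratio of random quantities, about the true parameter, and substitute the result into a second expansion. This leads to six families of remainders and four families of exceptional events. Two observations make that bookkeeping unnecessary. First, if one expands about the initial estimator, the denominator of the tilt cancels exactly. Second, one scalar $Z$ decides, for all areas at once, whether local expansions apply, and when they do not, a crude bound is enough. The centred statistic (4.4), the bound on the tilt supplied by its truncation, and the use of uniform integrability are taken from LM. Combining a local expansion with a global growth bound is the classical delta method for moments; see Oehlert (1992).

Section 2 sets out the model and Section 3 recalls the estimator. Section 4 states the conditions and the results. Section 5, which the proof does not use, shows that LM's unstated requirements cannot be omitted. Section 6 concludes, and the Appendix contains the complete proof.

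\section{\sc The Model and Earlier MSPE Estimators}

The observations follow the two-level model
\begin{equation}
y_i=\theta_i+e_i,\qquad \theta_i=x_i^T\beta+u_i,\qquad i=1,\ldots,m,
\end{equation}
with fixed covariates $x_i$. The $e_i$ and $u_i$ are independent with mean zero. The laws of the $e_i$ are known, and the $u_i$ share a law indexed by a parameter $\gamma$. The vector $\delta=(\beta^T,\gamma^T)^T$ and its estimator $\hd$ lie in a set $\Delta\subset\mathbb{R}^k$, with $k$ fixed.

For a smooth function $h$, let $H_i(\delta)=E_\delta\{h(\theta_i)\mid y_i\}$. The MSPE of the predictor $H_i(\hd)$ is $M_i(\delta)=M_{1i}(\delta)+M_{2i}(\delta)$, where
\begin{equation}
M_{1i}(\delta)=E_\delta\{H_i(\delta)-h(\theta_i)\}^2,\qquad
M_{2i}(\delta)=E_\delta\{H_i(\hd)-H_i(\delta)\}^2 .
\end{equation}
In regular models both $M_{2i}(\delta)$ and the bias of $M_{1i}(\hd)$ are of order $m^{-1}$, so that bias cannot be ignored. Given estimators $\hat b$ and $\hat V$ of the bias and the variance matrix of $\hd$, put
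\begin{equation}
L_i(x)=\nabla M_{1i}(x)^T\hat b+\tfrac12\tr\{\nabla^2M_{1i}(x)\hat V\},\qquad x\in\Delta .
\end{equation}
A correction of Prasad--Rao type estimates $M_{1i}(\delta)$ by $M_{1i}(\hd)-L_i(\hd)$, which need not be nonnegative.

\section{\sc The Tilted Estimator of the MSPE}

\subsection{\it Motivation}

To lower the value of a smooth function $f$ of one variable from $f(x)$ to $f(x)-L$, Newton's method takes the step $s=-L/f'(x)$. It gives
\[
f(x+s)=f(x)-L+O(s^2).
\]
LM's tilt is this step, taken along one coordinate with $f=M_{1i}$, $x=\hd$ and $L=L_i(\hd)$. The step is typically of order $m^{-1}$, so it reproduces the additive correction up to order $m^{-2}$. The same kind of linearization is familiar from one-step estimation (van der Vaart, 1998, \S5.7).

\subsection{\it Definition of the estimator}

Superscripts $(j)$ and $(jl)$ denote partial derivatives. LM assume that some partial derivative of $M_{1i}$ is nonzero at $\delta$, and label it as the first. Nothing below changes if this coordinate depends on $i$. Let $\iota=(1,0,\ldots,0)^T$ and $\lambda_m=(1+\log m)^2$. The preliminary tilted estimator is
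\begin{equation}
\bd=\hd-\frac{L_i(\hd)}{M_{1i}^{(1)}(\hd)}\,\iota ,
\end{equation}
read as $\hd$ if the denominator vanishes. The tilted estimator is
\begin{equation}
\td=\begin{cases}
\bd&\text{if }\bd\in\Delta\text{ and }|M_{1i}^{(1)}(\hd)|\ge\lambda_m^{-1},\\
\hd&\text{otherwise.}
\end{cases}
\end{equation}
LM estimate $M_i(\delta)$ by
\begin{equation}
\hat M_i=M_{1i}(\td)+M_{2i}(\hd),
\end{equation}
which is nonnegative by (2.2).

\section{\sc Theoretical Properties of the Tilted Estimator}

From now on $\delta$ is the true value, $P$ and $E$ refer to it, and norms are Euclidean. The following bounds are required for all $j,l\le k$, $i\le m$ and $m\ge1$, with finite positive constants that do not depend on these indices. The first condition is LM's.

\medskip\noindent{\bf Condition S:}
\begin{enumerate}
\item The set $\Delta$ contains a ball $\N=\{x:\|x-\delta\|\le\epsilon_0\}$.
\item The function $M_{1i}$ is twice continuously differentiable, with $|M_{1i}^{(j)}|+|M_{1i}^{(jl)}|\le C_1$ on $\Delta$.
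\item The function $M_{2i}$ is differentiable, $|M_{2i}^{(j)}(\delta)|\le C_3m^{-1}$, and for some $\alpha\in(0,1]$ and all $x\in\N$,
\[
|M_{1i}^{(jl)}(x)-M_{1i}^{(jl)}(\delta)|+m|M_{2i}^{(j)}(x)-M_{2i}^{(j)}(\delta)|\le C_2\|x-\delta\|^\alpha .
\]
Also $M_{2i}\le m^{-1}G$ on $\Delta$, for some $G:\mathbb{R}^k\to[0,\infty)$ with $EG(\hd)<\infty$.
\end{enumerate}

\noindent
The second condition records what LM's proof uses without listing it.

\medskip\noindent{\bf Condition U:}
\begin{enumerate}
\item $|M_{1i}^{(1)}(\delta)|\ge c_0$.
\item $|M_{1i}(x)-M_{1i}(\delta)|\le C_4(1+\|x-\delta\|)$ for $x\in\Delta$.
\item $E\{G(\hd)\ind(\hd\notin\N)\}\to0$ as $m\to\infty$.
\end{enumerate}

Condition U.1 is the uniform reading of LM's nonvanishing assumption (3.5). They use it just after their (A.3), and Lahiri et al.\ (2007, equation (4.4)) restate the assumption with a uniform bound. Condition U.2 follows from S.2 when $\Delta$ is convex. It is weaker than the Lipschitz bound on $\Delta$ used in LM's (A.11). Condition U.3 is the limit that LM attribute to dominated convergence in their (A.3). It holds whenever $\hd$ is consistent and $G(\hd)$ is uniformly integrable. Thus Condition U asks for no more than the original proof does. By Section 5, the theorem would be false without it.

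As in LM, the bias $b=E(\hd-\delta)$ and the variance matrix $V$ of $\hd$ satisfy
\begin{equation}
mb\to a,\qquad mV\to\Sigma,
\end{equation}
and their estimators satisfy, for some $\eta\in(0,1]$,
\begin{equation}
E\|m\hat b-a\|^{1+\eta}\to0,\qquad E\|m\hat V-\Sigma\|^{1+\eta}\to0 .
\end{equation}
Define
\begin{equation}
X=\hd-\delta,\qquad W=\|\hat b\|+\|\hat V\|,\qquad Z=\|X\|^2+W .
\end{equation}
The first two results involve no probability. One says that a small value of $Z$ makes every tilt small and admissible.

\medskip\noindent{\bf Theorem 1:} Under S and U.1 there are constants $\epsilon\in(0,1]$, $C$ and $m_0$ such that, whenever $m\ge m_0$ and $Z\le\epsilon$, we have for all $i\le m$
\[
\hd,\bd\in\N,\qquad |M_{1i}^{(1)}(\hd)|\ge\lambda_m^{-1},\qquad \td=\bd,\qquad \|\bd-\hd\|\le CZ .
\]
{\bf Proof:} See the Appendix.

\medskip
Since (4.1) and (4.2) give $EZ=O(m^{-1})$, LM's Theorems 1 and 2 follow from this by Markov's inequality. The other result approximates the error of $\hat M_i$ by the nearly centred statistic
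\begin{equation}
Q_i=\nabla M_{1i}(\delta)^T(X-\hat b)+\tfrac12\tr\{\nabla^2M_{1i}(\delta)(XX^T-\hat V)\}
\end{equation}
plus the tail term $J_i=M_{2i}(\hd)\ind(\hd\notin\N)$.

\medskip\noindent{\bf Theorem 2:} Under S, U.1 and U.2 there is a constant $C$ such that, for all $m\ge m_0$, all $i\le m$ and every sample,
\begin{equation}
|\hat M_i-M_i(\delta)-Q_i-J_i|\le C(Z+m^{-1})\min(1,Z^{\alpha/2})+C(\lambda_mW)^{1+\eta}.
\end{equation}
{\bf Proof:} See the Appendix.

\medskip
The right side of (4.5) does not depend on $i$. Taking its expectation gives LM's main theorem.

\medskip\noindent{\bf Theorem 3:} Assume S, U, (4.1) and (4.2), and let the sequence $m\|\hd-\delta\|^2$ be uniformly integrable. Then
\begin{equation}
\max_{1\le i\le m}|E\hat M_i-M_i(\delta)|=o(m^{-1}).
\end{equation}
If U.3 is omitted, it remains true that
\begin{equation}
\max_{1\le i\le m}|E\hat M_i-M_i(\delta)-EJ_i|=o(m^{-1}).
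\end{equation}
{\bf Proof:} See the Appendix.

\section{\sc Examples Concerning Condition U}

Each example below is a model of the form (2.1) in which (4.6) fails, although every hypothesis of Theorem 3 holds except one part of Condition U. Each has $M_{1i}^{(1)}(\delta)\ne0$ for all $i$. The examples are artificial, and serve only to settle how LM's statement must be read. Throughout, $m\ge2$, $\hat b=a/m$ and $\hat V=\Sigma/m$. Also, $B_m$ is an event determined by $y_1-y_2$ with $P(B_m)=m^{-4}$.

The first two examples share a model. The density $q(t)\propto\{\sin(t/4)/t\}^4$ is symmetric, has a finite variance $v$, and has Fourier transform supported in $[-1,1]$. Let $e_i$ and $u_i/\sigma(\gamma)$ have density $q$, where $\sigma(\gamma)\ge1$, and let $h(t)=t\cos3t$. If $p$ is the density of $\theta_i$, the transforms of $tp(t)$ and $t^2p(t)$ are supported in $[-1,1]$. Hence the transforms of $hp$ and $q$ have disjoint supports, so $(hp)*q=0$ and $H_i=0$ at every parameter value. Likewise $\theta_i^2\cos6\theta_i$ has mean zero. Therefore, for scalar $\beta$ and $\gamma$,
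\[
M_{1i}(\beta,\gamma)=\tfrac12\{x_i^2\beta^2+v\sigma^2(\gamma)\},\qquad M_{2i}=0 .
\]
Take $\delta=(1,0)^T$ and $G=0$.

\medskip\noindent{\bf Example 1} (U.1 omitted). Let $\Delta=[-2,2]^2$, $x_i=1/i$ and $\sigma^2(\gamma)=1+\gamma^2$. Put $\hd=(1,m^{-1/2}\operatorname{sign}(y_1-1))^T$, so that $a=0$ and $\Sigma=\operatorname{diag}(0,1)$. For the area $i=m$ we have $M_{1m}^{(1)}(\hd)=m^{-2}<\lambda_m^{-1}$. No tilt is applied, and the bias is $v/(2m)$.

\medskip\noindent{\bf Example 2} (U.2 omitted). Let $x_i=1$ and $\Delta=[-2,2]\times\bigcup_{n\ge0}I_n$, where $I_n=[n-\frac14,n+\frac14]$. Let $\sigma^2(\gamma)=2+\gamma+n^3$ on $I_n$, so that the derivatives of $M_{1i}$ are bounded on $\Delta$. Put $\hd=(1,m\ind(B_m))^T$. Then $E(m\|X\|^2)\to0$, $a=0$ and $\Sigma=0$. The tilt is zero, and the bias is $v(m+m^3)/(2m^4)>v/(2m)$.

\medskip\noindent{\bf Example 3} (U.3 omitted). Let $x_i=1$, let $u_i$ and $e_i$ be standard normal, and let $h(t)=2t+\cos t$. The only parameter is $\beta\in\mathbb{R}$, with true value $0$, and $\N=[-1,1]$. Since $\theta_i\mid y_i\sim N\{(y_i+\beta)/2,1/2\}$, we have $H_i(\beta)=\phi(y_i+\beta)$ with $\phi(s)=s+e^{-1/4}\cos(s/2)$, and
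\[
M_{1i}(\beta)=c_1-2e^{-1/2}\sin\beta-c_2\cos2\beta
\]
for constants $c_1,c_2$. This function meets all the requirements on $M_{1i}$. Put
\[
\hat\beta=\bar y+m^{-1/2}\bar y^2+m\ind(B_m).
\]
At the true value, $E\hat\beta=o(m^{-1})$ and $m^{1/2}(\hat\beta-\bar y)\to0$ in mean square. So (4.1) holds with $a=0$ and $\Sigma=2$, and $m\hat\beta^2$ is uniformly integrable.

Write $w_i=u_i+e_i$. At a general $\beta$ we have $M_{2i}(\beta)=EK(\beta)^2$, where
\begin{align*}
K(\beta)&=\phi\{2\beta+w_i+d(\beta)\}-\phi(2\beta+w_i),\\
d(\beta)&=\bar w+m^{-1/2}(\beta+\bar w)^2+m\ind(B_m).
\end{align*}
The event $B_m$ depends only on $w_1-w_2$, and the derivatives of $\phi$ are bounded. Hence
\[
|K|+|K'|+|K''|\le C\{|\bar w|+m\ind(B_m)+m^{-1/2}(1+\beta^2+\bar w^2)\}.
\]
It follows that $M_{2i}$ and its first two derivatives are bounded by $C(1+\beta^4)/m$. Thus S.3 holds with $G(\beta)=C(1+\beta^4)$, and $EG(\hat\beta)$ is even bounded in $m$. On the other hand, $\phi'\ge\frac12$ gives $M_{2i}(\beta)\ge\{Ed(\beta)\}^2/4\ge\beta^4/(4m)$. The event $B_m\cap\{\bar y\ge0\}$ has probability $m^{-4}/2$ by independence, and on it $\hat\beta\ge m$. So $EJ_i\ge1/(8m)$, and (4.7) shows that (4.6) fails.

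\section{\sc Conclusions}

The second order unbiasedness of the tilted estimator comes from the single inequality (4.5). The Newton step needs no expansion of its denominator. The statistic $Q_i$ is never restricted to an event, so its mean can be read off from the assumptions. Uniformity over areas needs no separate argument, since $Z$ and $W$ are common to all areas. The proof also shows that the logarithmic threshold in (3.2) may be replaced by any $\lambda_m\to\infty$ with $\lambda_m^{1+\eta}=o(m^\eta)$.

\bigskip
\begin{center}{\Large\sc Appendix}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Write $f=M_{1i}$. Constants $C$, and those implied by $O(\cdot)$, depend neither on $i$ and $m$ nor on the sample. By (4.3) and S.2, we have $\|X\|\le Z^{1/2}$ and $|L_i(\hd)|\le CW\le CZ$.

\medskip\noindent{\bf Proof of Theorem 1:} By S.2 and U.1, $|f^{(1)}(x)|\ge c_0-C\|x-\delta\|$ on $\N$. So for small $\epsilon$, the bound $Z\le\epsilon$ gives $\hd\in\N$ and $|f^{(1)}(\hd)|\ge c_0/2$. Then (3.1) gives $\|\bd-\hd\|\le CZ$. Reducing $\epsilon$ until $\epsilon^{1/2}+C\epsilon\le\epsilon_0$ puts $\bd$ in $\N$. Both tests in (3.2) are then passed as soon as $\lambda_m\ge2/c_0$. \hfill$\Box$

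\medskip\noindent{\bf Proof of Theorem 2:} By S.3, $\|\nabla M_{2i}\|\le C/m$ on the ball $\N$, and $M_{2i}(\delta)\le C/m$. Using the first bound if $\hd\in\N$ and the second if $\hd\notin\N$, we get
\[
|M_{2i}(\hd)-J_i-M_{2i}(\delta)|\le Cm^{-1}\min(1,\|X\|)\le Cm^{-1}\min(1,Z^{\alpha/2}).
\]
It remains to show that
\begin{equation}
|f(\td)-f(\delta)-Q_i|\le CZ\min(1,Z^{\alpha/2})+C(\lambda_mW)^{1+\eta}.
\end{equation}

Suppose that $Z\le\epsilon$, so that Theorem 1 applies. Definition (3.1) gives the identity $\nabla f(\hd)^T(\td-\hd)=-L_i(\hd)$. Taylor's formula in $\N$, with S.2 and S.3, now yields
\begin{align*}
f(\td)&=f(\hd)-L_i(\hd)+O(Z^2),\\
f(\hd)&=f(\delta)+\nabla f(\delta)^TX+\tfrac12X^T\nabla^2f(\delta)X+O(\|X\|^{2+\alpha}),\\
L_i(\hd)&=L_i(\delta)+O(W\|X\|^\alpha).
\end{align*}
Each remainder is $O(Z^{1+\alpha/2})$. Substituting the last two lines into the first gives (A.1).

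Suppose that $Z>\epsilon$. Then $1+\|X\|\le CZ$, and so $|Q_i|\le C(\|X\|+Z)\le CZ$. In either branch of (3.2), $\|\td-\hd\|\le C\lambda_mW$. By U.2 and the inequality $t\le1+t^{1+\eta}$ for $t\ge0$,
\[
|f(\td)-f(\delta)|\le C(1+\|X\|+\lambda_mW)\le CZ+C(\lambda_mW)^{1+\eta}.
\]
Since $\min(1,Z^{\alpha/2})\ge\epsilon^{\alpha/2}$, (A.1) holds again. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem 3:} By (4.2), $E(mW)^{1+\eta}$ is bounded for large $m$. Hence
\[
mE(\lambda_mW)^{1+\eta}=O(\lambda_m^{1+\eta}m^{-\eta})\to0,
\]
and $mZ=m\|X\|^2+mW$ is uniformly integrable over large $m$. For every $t>0$,
\[
E\{(mZ+1)\min(1,Z^{\alpha/2})\}\le(t+1)(t/m)^{\alpha/2}+E\{(mZ+1)\ind(mZ>t)\}.
\]
Letting $m\to\infty$ and then $t\to\infty$ shows that the left side tends to zero. So the right side of (4.5) has expectation $o(m^{-1})$.

Next, (4.1) and (4.2) give
\begin{align*}
mE(X-\hat b)&=mb-E(m\hat b)\to0,\\
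mE(XX^T-\hat V)&=mV+mbb^T-E(m\hat V)\to0 .
\end{align*}
The coefficients in (4.4) are bounded by S.2, so $\max_i|EQ_i|=o(m^{-1})$. This proves (4.7). Finally, $0\le mJ_i\le G(\hd)\ind(\hd\notin\N)$ for all $i$, and U.3 gives (4.6). \hfill$\Box$

\bigskip
\begin{center}{\sc References}\end{center}

\begin{description}
\item{\sc Bandyopadhyay, S. \& Lahiri, S.N.} (2010). Resampling-based bias-corrected time series prediction. {\em J. Statist. Plan. Infer.} {\bf 140}, 3775--88.

\item{\sc Hall, P. \& Maiti, T.} (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. {\em Ann. Statist.} {\bf 34}, 1733--50.

\item{\sc Jiang, J., Lahiri, P. \& Nguyen, T.} (2016). A unified Monte-Carlo jackknife for small area estimation after model selection. arXiv:1602.05238.

\item{\sc Jiang, J., Lahiri, P. \& Wan, S.-M.} (2002). A unified jackknife theory for empirical best prediction with M-estimation. {\em Ann. Statist.} {\bf 30}, 1782--810.

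\item{\sc Lahiri, S.N. \& Maiti, T.} (2006). Nonnegative mean squared prediction error estimation in small area estimation. arXiv:math/0604075.

\item{\sc Lahiri, S.N., Maiti, T., Katzoff, M. \& Parsons, V.} (2007). Resampling-based empirical prediction: an application to small area estimation. {\em Biometrika} {\bf 94}, 469--85. Equation numbers refer to arXiv:math/0604513.

\item{\sc Oehlert, G.W.} (1992). A note on the delta method. {\em Am. Statistician} {\bf 46}, 27--9.

\item{\sc Prasad, N.G.N. \& Rao, J.N.K.} (1990). The estimation of the mean squared error of small-area estimators. {\em J. Am. Statist. Assoc.} {\bf 85}, 163--71.

\item{\sc van der Vaart, A.W.} (1998). {\em Asymptotic Statistics}. Cambridge University Press.
\end{description}

\end{document}
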